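# Sharp limits for Wasserstein mode estimation at a skewed density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca, Junca and Avella estimate the mode of a density on $\mathbb R^d$ by the sample point that maximizes a kernel expectation over a Wasserstein ball. They bound the probability of an error larger than a fixed $t$ by $O(n^{-4/(d+4)})$, and conjecture that very small bandwidths do better. We determine how much better any tuning can do, for a class of skewed densities that contains a mixture of two Gaussians in every dimension. Let $\gamma=\max\{d,(d+6)/2\}$. As $t\to0$ and $nt^\gamma\to\infty$, the smallest error probability over non-random tunings is $\exp(-\Theta(nt^\gamma))$, and we find the exact constant for $d\neq6$. The lower bound holds for every score that is a symmetric nonincreasing function of the distances to the sample. If $n\to\infty$ before $t\to0$, it also holds for scores chosen after seeing the data and the true mode. Finally, at any well-separated nondegenerate $C^3$ mode of a density with bounded second derivatives, arbitrarily small bandwidths give an error $O_P(n^{-1/\gamma})$.

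## 1 Introduction

Many mode estimators give each observation a score and return the observation with the highest one. Kernel sums and nearest-neighbor distances are the classical scores. Fonseca, Junca and Avella, cited below as FJA, proposed a score based on optimal transport.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ and highest mode $x^*$. Let $\widehat{\mathbb P}_n$ be the empirical distribution, and let $f_{h,x}(y)=h^{-d}K((y-x)/h)$. The *Wasserstein estimator* $\widehat X$ is the sample point $x$ that maximizes

$$\widehat J^{(x)}_{n,h}(\varepsilon):=\sup\big\{\mathbb E_{\mathbb Q}[f_{h,x}]:\ W_p(\mathbb Q,\widehat{\mathbb P}_n)\le\varepsilon\big\}.\tag{1}$$

FJA prove that $\mathbb P^n(\|\widehat X-x^*\|>t)=O(n^{-4/(d+4)})$ for fixed $t$. In their Section 5.1 they ask how far this can be improved. They suggest taking $h$ so small that (1) no longer estimates $f$, and they experiment with a radius $\varepsilon$ computed from the data.

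A complete answer must cover all kernels, bandwidths, radii and orders $p$, including those for which (1) is far from linear in the data. We obtain the following results.

- We prove a finite-sample reflection inequality for every monotone score and every positive density (Theorem 4.1). For a skewed density (Assumption 4.2), it shows that no non-random monotone score has error $o_P(n^{-2/(d+6)})$.
- For skewed densities we find the best error exponent as $t\to0$, with its constant when $d\ne6$. It is already attained at $\varepsilon=0$ by the biweight kernel. When $n\to\infty$ before $t\to0$, even a score chosen in hindsight cannot improve it (Theorems 4.2 and 5.2).
- We confirm the conjecture on small bandwidths at a nondegenerate $C^3$ mode (Assumption 4.1). With a suitable $\varepsilon$, every $h\le n^{-2}$ gives the rate $n^{-2/(d+6)}+n^{-1/d}$ for both kernels of FJA (Corollary 5.1.1).

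### 1.1 Related literature

Kernel mode estimation goes back to Parzen (1962), and the version restricted to sample points is studied by Abraham et al. (2004). Eddy (1980) and Yamasaki and Tanaka (2023) optimize the asymptotic mean squared error over kernels, and the special role of the biweight is known in that setting. Moderate deviations of kernel mode estimators are treated by Mokkadem and Pelletier (2005). All these results concern scores that are linear in $\widehat{\mathbb P}_n$.

The minimax rate is $n^{-1/(d+4)}$ for a quadratic peak (Tsybakov, 1990; Arias-Castro et al., 2022). Nearest neighbors reach it up to logarithms (Dasgupta and Kpotufe, 2014). With three derivatives the minimax rate is $n^{-2/(d+6)}$ (Tsybakov, 1990). These lower bounds use perturbations that change with $n$, so they do not prevent a faster rate at a fixed analytic density. The large deviation bound of Sievers (1978) for equivariant estimators does apply to a fixed density, but its exponent has the parametric order $t^2$. Our bounds hold at one fixed density, even for scores designed with knowledge of it. We know of no earlier bound of order $t^{(d+6)/2}$ for general monotone scores, or for scores chosen in hindsight.

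Several ingredients are borrowed. After normalization, the limit of (1) as $h\to0$ is the optimistic likelihood of Nguyen et al. (2019), a relative of the distance to a measure of Chazal et al. (2011). Comparing a function with its mirror image is the polarization method (Brock and Solynin, 2000). Once the sample is folded, our argument resembles the optimality of weighted majority voting (Nitzan and Paroush, 1982). The changes of measure are of the classical type used by Chernoff (1952).

### 1.2 Outline

Section 2 recalls the duality formula, and Section 3 uses it to show that (1) is monotone. Section 4 contains the lower bounds and Section 5 the matching upper bounds. The longer proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $B(x,s)$ is a closed ball, and $V_d$ is the volume of $B(0,1)$. We write $z=(z_1,z')\in\mathbb R\times\mathbb R^{d-1}$. We choose coordinates with $x^*=0$ and put $J:=f(0)$. The sample point of highest density is $X_{i^*}$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

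## 2 Distributionally robust optimization

The distance $W_p$ is taken on $\mathbb R^d$ with Euclidean cost. A *kernel* $K$ is a bounded, upper semicontinuous probability density that is a nonincreasing function of $\|z\|$. The Gaussian and uniform spherical kernels of FJA are examples. A *tuning* is a quadruple $(K,h,\varepsilon,p)$ with $h>0$, $\varepsilon\ge0$ and $1\le p<\infty$. Ties between sample points are always resolved in favor of the smallest index.

**Theorem 2.1** (Blanchet and Murthy, 2019). *If $F$ is bounded and upper semicontinuous and $\varepsilon>0$, then*

$$\sup_{W_p(\mathbb Q,\widehat{\mathbb P}_n)\le\varepsilon}\mathbb E_{\mathbb Q}[F]=\inf_{\lambda\ge0}\Big\{\lambda\varepsilon^p+\frac1n\sum_{j=1}^n\sup_{y\in\mathbb R^d}\big(F(y)-\lambda\|y-X_j\|^p\big)\Big\}.\tag{2}$$

## 3 The Wasserstein estimator as a monotone estimator

The lower bounds use only one property of (1): bringing an observation closer to $x$ cannot lower the score of $x$.

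**Definition 3.1.** Let $\Phi:[0,\infty)^n\to\mathbb R$ be Borel, symmetric, and nonincreasing in each argument. The *monotone estimator* with score $\Phi$ is the sample point $x$ that maximizes $\Phi(\|X_1-x\|,\dots,\|X_n-x\|)$. The function $\Phi$ is non-random, but it may depend on $n$, on $f$ and on the target accuracy.

A *data-driven monotone estimator* is a measurable choice of sample point that, for each realization, is the output of some such $\Phi$. In this case $\Phi$ may also depend on the realization.

Nearest-neighbor estimators, the minimizer of the distance to the empirical measure over the sample, and the medoid are all monotone.

**Proposition 3.1.** *For every tuning, the Wasserstein estimator is monotone.*

*Proof.* The case $\varepsilon=0$ is clear. Otherwise write $f_{h,x}(y)=\kappa(\|y-x\|)$ and $\rho_j=\|X_j-x\|$. The $j$-th supremum in (2) equals

$$\sup_{v\ge0}\big(\kappa(v)-\lambda|\rho_j-v|^p\big)=\sup_{v\ge0}\big(\kappa(v)-\lambda(\rho_j-v)_+^p\big),$$

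because $\kappa(v)\le\kappa(\rho_j)$ for $v>\rho_j$. The right side is nonincreasing in $\rho_j$. Sums and infima preserve this property. □

## 4 Lower bounds

We use two sets of conditions. The first suffices for the upper bound of Theorem 5.1, and it implies both conditions in Assumption 5.1 of FJA.

**Assumption 4.1.** *The density $f$ is $C^2$ with bounded second derivatives, and is $C^3$ near $0$. The matrix $-\nabla^2f(0)$ has smallest eigenvalue $\alpha>0$. For every $\delta>0$, $\sup_{\|z\|>\delta}f(z)<J$.*

**Assumption 4.2** (Skewed density). *The density $f$ is positive, satisfies Assumption 4.1, and has the following properties.*

1. *For some $\beta>0$, $f(z)=J-\frac\alpha2\|z\|^2+\beta z_1\|z\|^2+o(\|z\|^3)$ as $z\to0$.*
2. *There are $A_0,t_0>0$ such that $f(t+u,z')\ge f(t-u,z')$ whenever $0<t\le t_0$, $u>0$ and $u^2+\|z'\|^2\ge A_0t$.*
3. *For each $z_1$, $f(z_1,z')$ is a nonincreasing function of $\|z'\|$.*

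**Proposition 4.1.** *In every dimension, the mixture of two Gaussians*

$$f(z)\propto e^{-z_1^2/2}\big(e^{z_1-\|z\|^2}+e^{-z_1-2\|z\|^2}\big)\tag{3}$$

*is skewed, with $\alpha=3J$ and $\beta=J/2$. For $d=1$, the Gumbel density $\exp(-z-e^{-z})$ is skewed, with $\alpha=J$ and $\beta=J/6$.*

For a skewed density we define

$$c_f:=\frac1{2J}\int z_1^2\,(\alpha-\beta\|z\|^2)_+^2\,dz=\frac{4V_d\,\beta^2\,(\alpha/\beta)^{(d+6)/2}}{J(d+2)(d+4)(d+6)}.$$

### 4.1 Non-random case

The next inequality requires neither smoothness nor skewness.

**Theorem 4.1** (Reflection inequality). *Let $f$ be any positive density. Let $\mathcal H$ be an open half-space and $\sigma$ the reflection in its boundary. Put*

$$\Delta:=\int_{\mathcal H}\Big(\sqrt{f(\sigma z)}-\sqrt{f(z)}\Big)_+^2dz .$$

*Then, for every $n$, every monotone estimator satisfies*

$$\mathbb P^n(\widehat X\in\mathcal H)\ \ge\ \frac12(1-\Delta)^n\exp\Big(-\sqrt{\frac{2n\Delta}{1-\Delta}}\Big).\tag{4}$$

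The quantity $\Delta$ is a one-sided Hellinger distance. A monotone score can reject $\mathcal H$ only on evidence from places where $\mathcal H$ is less dense than its mirror image. For a skewed density and $\mathcal H=\{z_1>t\}$, all those places lie within $O(\sqrt t)$ of the mode.

**Corollary 4.1.1.** *Let $f$ be skewed and $\mathcal H=\{z_1>t\}$. Then $\Delta\sim c_ft^{(d+6)/2}$ as $t\to0$. Consequently, if $t=t_n\to0$, then uniformly over monotone estimators,*

$$\mathbb P^n(\|\widehat X\|>t)\ge\begin{cases}\frac12-o(1)&\text{if }nt^{(d+6)/2}\to0,\\[2pt] \exp\big(-(c_f+o(1))\,nt^{(d+6)/2}\big)&\text{if }nt^{(d+6)/2}\to\infty.\end{cases}$$

### 4.2 Data-driven case

Theorem 4.1 does not cover a radius computed from the same sample, such as the radius $\varepsilon_k$ of FJA. For that case we construct one event on which all monotone scores fail together. To first order, it has the same exponential cost.

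**Theorem 4.2.** *Let $f$ be skewed and $\eta>0$. For every sufficiently small fixed $t>0$ there are events $E_n$ with*

$$\liminf_{n\to\infty}\frac1n\log\mathbb P^n(E_n)\ge-(c_f+\eta)\,t^{(d+6)/2},$$

*on which no monotone estimator selects a point of $B(0,t)$.*

The results of this section are proved in Subsection A.1.

## 5 Consistency rates

Call $k$ a *smoothing function* if it is radial and Lipschitz, has integral one, vanishes outside $B(0,1)$, and is $C^2$ on $\{0<\|z\|<1\}$ with second derivatives $O(1/\|z\|)$. It may take negative values. Put

$$\mu_k:=\int z_1^2k(z)\,dz,\qquad R_k:=\int(\partial_1k)^2,\qquad \widehat f_s(x):=\frac1{ns^d}\sum_{j=1}^nk\Big(\frac{x-X_j}s\Big).$$

We consider two estimators, each indexed by a scale $r$.

- **(S)** The sample point maximizing $\widehat f_r$. If $k$ is a kernel, this is the Wasserstein estimator with $h=r$ and $\varepsilon=0$.
- **(T)** The Wasserstein estimator with a fixed $p\ge1$, where the radius and the bandwidth satisfy
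$$\varepsilon^p=\frac{dV_dJ}{d+p}\,r^{d+p},\qquad K(z)\le r^{d+5}K(0)\ \text{ for }\|z\|>r^{d+6}/h.\tag{5}$$
For this estimator we set $k(z):=(1-\|z\|^p)_+/m_p$, where $m_p:=pV_d/(d+p)$.

The first relation in (5) only expresses the radius as a scale. The second holds for any kernel once $h$ is small enough. Thus in (T) the transport does all the smoothing.

**Theorem 5.1.** *Let Assumption 4.1 hold, and put $b:=\|\nabla(\operatorname{tr}\nabla^2f)(0)\|$. Let $r=r_n$ and $t=t_n$ satisfy*

$$r\to0,\quad \frac tr\to0,\quad\frac{r^2}t\to a\in[0,\infty),\quad\liminf nr^{d+6}>0,\quad nr^{d+2}t^2\to\infty,\quad nt^d\to\infty .$$

*Suppose that $\alpha_a:=\alpha-a|\mu_k|b/2>0$. Then both (S) and (T) satisfy the following.*

1. *For each $\delta\in(0,1)$ there is $c>0$ such that, for large $n$,*
$$\mathbb P^n(\|\widehat X\|>t)\le\exp\Big(-(1-\delta)\frac{\alpha_a^2}{2JR_k}\,nr^{d+2}t^2\Big)+\exp(-cnt^d).$$
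2. *If also $a=0$, $\nabla^2f(0)=-\alpha I$ and $r^{d+2}t^{2-d}\to\infty$, then*
$$\mathbb P^n(\|\widehat X\|>t)\le\exp\big(-(JV_d-o(1))\,nt^d\big).$$

Recall that $\gamma=\max\{d,(d+6)/2\}$.

**Corollary 5.1.1.** *Let Assumption 4.1 hold. Take the Gaussian or uniform spherical kernel, a fixed $p\ge1$, any $h\le n^{-2}$, and $\varepsilon^p\asymp n^{-(d+p)/(d+6)}$. Then*

$$\|\widehat X-x^*\|+\|\widehat X-X_{i^*}\|=O_P(n^{-1/\gamma}).$$

The upper and lower bounds together give our main result.

**Theorem 5.2.** *Let $f$ be skewed. Let $\pi_n(t)$ be the infimum of $\mathbb P^n(\|\widehat X-x^*\|>t)$ over Wasserstein estimators with non-random tuning.*

1. *If $nt_n^\gamma\to0$, then $\liminf\pi_n(t_n)\ge1/2$.*
2. *If $t_n\to0$ and $nt_n^\gamma\to\infty$, then*
$$\frac{-\log\pi_n(t_n)}{nt_n^\gamma}\longrightarrow\begin{cases}c_f&\text{if }d\le5,\\ JV_d&\text{if }d\ge7.\end{cases}$$
*For $d=6$ the ratio eventually stays between two positive constants.*
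3. *If the infimum includes all data-driven tunings, the conclusions of item 2 hold in the iterated limit: first $n\to\infty$, with either $\liminf$ or $\limsup$, and then $t\to0$.*

*The same statements hold when the infimum runs over all monotone estimators, data-driven in item 3. The stated exponents are attained with $\varepsilon=0$ and the biweight kernel $K\propto(1-\|z\|^2)_+^2$.*

The proofs are in Subsection A.2.

Small bandwidths lose little. Let $f$ be skewed, $d\le5$ and $p=2$. Then (T) has $\mu_k=1/(d+4)$ and $R_k=(d+2)/V_d$. Theorem 5.1 with $r^2=\frac{d+4}{d+6}\frac{\alpha}{\beta}t$ shows that it attains at least the fraction

$$2\Big(\frac{d+4}{d+6}\Big)^{(d+4)/2}>0.81$$

of the optimal constant $c_f$. In the plane this fraction is $27/32$.

For $d\le5$, item 1 also holds with $X_{i^*}$ in place of $x^*$. The reason is that $\|X_{i^*}\|=O_P(n^{-1/d})$, which is negligible compared with $n^{-2/(d+6)}$.

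### 5.1 Remaining directions for improving the rate

For $d\ge7$, the best error probability is governed by the event that $B(x^*,t)$ contains no observation. To improve on it, an estimator must leave the sample.

For $d\le5$, the obstacle is monotonicity. A signed smoothing function with $\mu_k=0$ allows any $a$ in Theorem 5.1, and so gives an arbitrarily large multiple of $nt^{(d+6)/2}$ in the exponent. Some asymmetry is also needed for the lower bound. At the standard normal density, the sample point nearest to the sample mean is a monotone estimator with error $O_P(n^{-1/2}+n^{-1/d})$.

We have not determined the constant for $d=6$. Theorem 4.2 concerns fixed $t$, and we make no claim about data-driven tunings at the scale $t\asymp n^{-2/(d+6)}$.

## A Proofs of Lemmas and Theorems

### A.1 Proofs of the lower bounds

For the hyperplane $\{z_1=\theta\}$, write $z^\pm=(\theta\pm u,z')$ with $u>0$, and put $\rho^2=u^2+\|z'\|^2$. A skewed density is $C^3$ near $0$, so condition 1 gives

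$$\partial_1f(z)=-\alpha z_1+\beta(3z_1^2+\|z'\|^2)+o(\|z\|^2).$$

Integrating from $z^-$ to $z^+$, we obtain

$$f(z^+)-f(z^-)=2u\big(\beta\rho^2-\alpha\theta+o(t)\big)\quad\text{as }t\to0,\tag{6}$$

uniformly for $0\le\theta\le2t$ and $\rho^2\le Ct$, for any fixed $C$.

#### A.1.1 Proof of Proposition 4.1

The density (3) equals $J\exp(-\frac12z_1^2-\frac32\|z\|^2)\cosh(z_1+\frac12\|z\|^2)$. Use $\log\cosh y\le y^2/2$ when $\|z\|\le1$ and $\log\cosh y\le|y|$ when $\|z\|>1$. This gives $f(z)<J$ for $z\ne0$. Moreover,

$$\log(f(z)/J)=-\tfrac32\|z\|^2+\tfrac12z_1\|z\|^2+O(\|z\|^4).$$

Assumption 4.1 and condition 1 follow, and condition 3 is clear from (3).

For condition 2, take $\theta=t$ and put $y=t+(t^2+\rho^2)/2$ and $v=(1+t)u$. Then

$$\log\frac{f(z^+)}{f(z^-)}=-8tu+\int_{|y-v|}^{y+v}\tanh s\,ds .$$

Since $y\ge\rho^2/2$, $v\ge u$ and $u\le\rho$, the integral is at least

$$\min(y,v)\tanh(\max(y,v))\ \ge\ \tanh(1)\min(y,v,yv)\ \ge\ \tfrac u3\min(\rho^2,1).$$

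Hence condition 2 holds with $A_0=24$ and $t_0=1/24$.

The Gumbel density is $J(1-z^2/2+z^3/6+O(z^4))$ near its mode and satisfies Assumption 4.1. We have $f(t+u)\ge f(t-u)$ exactly when $\sinh(u)/u\ge e^t$. This holds if $t\le1$ and $u^2\ge12t$, because then $1+u^2/6\ge1+2t\ge e^t$. □

#### A.1.2 Proof of Theorem 4.1 and Corollary 4.1.1

*Proof of Theorem 4.1.* Almost surely no observation lies on $\partial\mathcal H$. Let $Y_i$ be whichever of $X_i,\sigma X_i$ lies in $\mathcal H$. Put $\xi_i=1$ if $X_i=Y_i$, and $\xi_i=-1$ otherwise. Given $Y=(Y_i)$, the signs are independent, and

$$\frac{\mathbb P(\xi_i=-1\mid Y)}{\mathbb P(\xi_i=1\mid Y)}=\frac{f(\sigma Y_i)}{f(Y_i)}.$$

Fix $Y$ and let $g(\xi):=\mathbf 1\{\widehat X\in\mathcal H\}$. This function has two properties.

First, $g(-\xi)=1-g(\xi)$. Indeed, reflecting the whole sample preserves all distances, so the same index wins.

Second, $g$ is nondecreasing in each sign. Suppose that the winner $X_j$ lies in $\mathcal H$, and change some $\xi_i$ from $-1$ to $1$. Then $X_i$ moves closer to every point of $\mathcal H$ and farther from every point on the other side. So the score of $X_j$ does not fall, and the scores of the observations remaining outside $\mathcal H$ do not rise. Each of them still loses to $X_j$, also under the rule for ties.

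Define $\ell(z):=\big(\log\frac{f(\sigma z)}{f(z)}\big)_+$ on $\mathcal H$, and extend it by $\ell(\sigma z)=-\ell(z)$. Put $I:=\{i:\ell(Y_i)>0\}$ and $S:=\sum_i\ell(X_i)$.

For $i\notin I$ we have $\mathbb P(\xi_i=1\mid Y)\ge1/2$. Replacing these signs by fair ones cannot increase the mean of $g$. Let $\bar g(\xi_I)\in[0,1]$ be the average of $g$ over those fair signs. By the first property, $\bar g(\xi_I)+\bar g(-\xi_I)=1$. If $\varpi$ denotes the conditional law of $\xi_I$, then

$$\mathbb E[g\mid Y]\ge\sum_{\xi_I}\varpi(\xi_I)\bar g(\xi_I)\ge\frac12\sum_{\xi_I}\min\{\varpi(\xi_I),\varpi(-\xi_I)\}=\frac12\mathbb E[\min(1,e^S)\mid Y].\tag{7}$$

The last step uses $\varpi(-\xi_I)/\varpi(\xi_I)=e^S$.

On the $\sigma$-invariant set $\{\ell\ne0\}$ we have $fe^{\ell/2}=\sqrt{f\cdot(f\circ\sigma)}$. Therefore $\int fe^{\ell/2}=1-\Delta$, and $\ell$ has a symmetric law under the density $q:=fe^{\ell/2}/(1-\Delta)$. The inequality $|\sinh s|\ge|s|$ gives $\sqrt{xy}\log^2(x/y)\le4(\sqrt x-\sqrt y)^2$, and hence $\mathbb E_q\ell^2\le8\Delta/(1-\Delta)$.

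Since $\min(1,e^S)=e^{S/2}e^{-|S|/2}$, (7) and Jensen's inequality yield

$$\mathbb P^n(\widehat X\in\mathcal H)\ge\tfrac12(1-\Delta)^n\,\mathbb E_{q^{\otimes n}}e^{-|S|/2}\ge\tfrac12(1-\Delta)^n\exp\Big(-\tfrac12\sqrt{n\,\mathbb E_q\ell^2}\Big).$$

This proves (4). □

*Proof of Corollary 4.1.1.* By condition 2, the integrand of $\Delta$ vanishes for $\rho^2\ge A_0t$. On the remaining region, (6) with $\theta=t$ shows that it equals

$$(J^{-1}+o(1))\,u^2\big(\alpha t-\beta\rho^2+o(t)\big)_+^2 .$$

Rescaling by $\sqrt t$ and integrating over $u>0$ gives $\Delta\sim c_ft^{(d+6)/2}$. Both probability bounds now follow from (4). □

#### A.1.3 Proof of Theorem 4.2

We first construct a distribution close to $\mathbb P$ under which one point outside $B(0,t)$ dominates all of $B(0,t)$ at every radius.

**Lemma A.1.** *Let $f$ be skewed and $\eta>0$. For all small $t$ there are $y=\tau e_1$ with $\tau>t$, a radius $\Lambda$, and a distribution $\mathbb Q$ on $B(y,\Lambda)$ with a density bounded above and away from zero there, such that*

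$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le(c_f+\eta)t^{(d+6)/2}$$

*and*

$$\mathbb Q(B(x,s))\le\mathbb Q(B(y,s))\qquad\text{for all }\|x\|\le t,\ s\ge0.\tag{8}$$

*Proof.* Approximating $(\alpha-\beta v)_+$ from above on $[0,\infty)$, choose $w\in C_c^\infty(\mathbb R)$ and $\delta\in(0,1)$ such that

$$w(v)+\beta v\ge(1+2\delta)\alpha\ \text{ for }v\ge0,\qquad\frac1{2J}\int z_1^2\,w(\|z\|^2)^2dz<c_f+\frac\eta2 .$$

Put $\tau=(1+\delta)t$, $\psi(z)=tz_1w(\|z\|^2/t)$ and $q=f+\psi$. The function $\psi$ is odd and is supported in $B(0,C\sqrt t)$. It is $O(t^{3/2})$, and its second derivatives are $O(\sqrt t)$. So for small $t$, $q$ is a positive density, and

$$\int q\log\frac qf=(1+o(1))\int\frac{\psi^2}{2J}<\Big(c_f+\frac\eta2\Big)t^{(d+6)/2}.$$

We claim that $q$ has two monotonicity properties for small $t$.

(a) *For each $z_1$, $q(z_1,z')$ is a nonincreasing function of $\|z'\|$.* The function $q(z_1,\cdot)$ is radial. On a small fixed ball about $0$, $q$ is concave, which gives the claim there. Off the support of $\psi$, the claim is condition 3.

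(b) *For $0<\theta\le\tau$, $q(z^+)\ge q(z^-)$.* If $\rho^2\ge Ct$ with $C$ large, then $\psi(z^\pm)=0$ and condition 2 applies. Otherwise, the bound on the second derivatives of $\psi$ gives

$$\psi(z^+)-\psi(z^-)=\psi(u,z')-\psi(-u,z')+O(u\theta\sqrt t)=2ut\big(w(\rho^2/t)+o(1)\big).$$

Adding (6), we get $q(z^+)-q(z^-)\ge2ut(\delta\alpha+o(1))\ge0$.

Now consider two points and their bisecting hyperplane. If $q$ dominates its mirror image on the side of the second point, then each ball about the second point has at least the mass of the equal ball about the first. This follows by reflecting the difference of the two balls.

Let $\|x\|\le t$. Apply this observation to the pair $x,\ x_1e_1$, using (a). Then apply it to the pair $x_1e_1,\ y$, using (b) with $\theta=(x_1+\tau)/2$. This proves (8) for $q$.

Finally, let $\mathbb Q$ be $q$ conditioned on $B(y,\Lambda)$. For $s\le\Lambda$, the conditioning removes no mass from $B(y,s)$, so (8) persists. For $s>\Lambda$, the right side of (8) equals one. As $\Lambda\to\infty$, $\mathrm{KL}(\mathbb Q\|\mathbb P)$ tends to $\int q\log(q/f)$, so a large $\Lambda$ suffices. □

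Sampling noise could destroy (8). We compensate for it by prescribing the positions of $o(n/\log n)$ observations.

*Proof of Theorem 4.2.* Fix $t,y,\Lambda,\mathbb Q$ as in Lemma A.1. Put $\nu=(\tau-t)/2$, and fix an integer $L$ with $L\nu\ge\Lambda+1$. Let $m=\lceil n^{2/3}\rceil$, $\zeta=n^{-3}$ and $n'=n-(L+1)m$. For large $n$, let $E_n$ be the intersection of the following two independent events.

- (i) For $j=0,\dots,L$, the *group* $X_{jm+1},\dots,X_{(j+1)m}$ lies in $B(y+j\nu e_1,\zeta)$.
- (ii) The other $n'$ observations, called the *bulk*, lie in $B(y,\Lambda)$ and are more than $2\zeta$ apart. For every ball $B$, the number of them in $B$ is within $m/3$ of $n'\mathbb Q(B)$.

Event (i) has probability at least $(c\zeta^d)^{(L+1)m}=e^{-o(n)}$.

Under $\mathbb Q^{\otimes n'}$, event (ii) has probability tending to one. This follows from the Vapnik–Chervonenkis inequality for balls and a union bound over pairs. By the law of large numbers, under the same law the log-likelihood ratio of the bulk is $n\,\mathrm{KL}(\mathbb Q\|\mathbb P)+o_P(n)$. A change of measure therefore gives

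$$\mathbb P^n(E_n)\ge\exp\big(-n\,\mathrm{KL}(\mathbb Q\|\mathbb P)-o(n)\big).$$

Let $N_x(s)$ be the number of observations in $B(x,s)$. On $E_n$, let $x$ be any observation in $B(0,t)$. It belongs to the bulk. A point of group $j$ is at distance at least $(j+2)\nu-\zeta$ from $x$, and at most $j\nu+2\zeta$ from $X_1$. We check that $N_{X_1}(s)\ge N_x(s)$ for every $s$.

- If $s\le2\zeta$, then $N_x(s)=1\le N_{X_1}(s)$.
- If $2\zeta<s\le L\nu$, then $B(X_1,s)$ contains group $0$. Whenever $B(x,s)$ meets group $j$, we have $j+1\le L$, and $B(X_1,s)$ contains group $j+1$. So $X_1$ leads by at least $m$ group points. Also, by (8),
$$\mathbb Q(B(X_1,s))\ge\mathbb Q(B(y,s))-C\zeta\ge\mathbb Q(B(x,s))-C\zeta .$$
By (ii), $X_1$ trails by at most $2m/3+Cn\zeta\le m$ bulk points.
- If $s>L\nu$, then $B(X_1,s)$ contains the whole bulk, and every group point is closer to $X_1$ than to $x$.

Thus each ordered distance from $X_1$ is at most the corresponding ordered distance from $x$. Every $\Phi$ in Definition 3.1 then scores $X_1$ at least as high as $x$. Since $X_1$ has the smaller index, $x$ is not selected. □

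### A.2 Proofs of the consistency rates

In the next two lemmas the hypotheses of Theorem 5.1 are in force. The first reduces the transport score to a kernel sum with a random bandwidth.

**Lemma A.2.** *There are constants $A\ge1$ and $c,C>0$ such that, for large $n$, the following holds with probability at least $1-\exp(-cnr^{d+4})$. If $y$ is any observation in $B(0,r)$, then $\|\widehat X\|\le Ar$, and*

$$\widehat f_s(\widehat X)\ge\widehat f_s(y)-Cr^5\quad\text{for some }s\text{ with }|s/r-1|\le Ar.\tag{9}$$

*Proof.* We first show that, with the stated probability,

$$|\widehat f_s(X_i)-f(X_i)|\le Cr^2\qquad\text{for all }i\text{ and all }s\in[r/2,2r].\tag{10}$$

Fix $i$ and $s$, and condition on $X_i$. The bias is $O(r^2)$, and the term $j=i$ is $O(1/(nr^d))=o(r^2)$. By Bernstein's inequality, the remaining fluctuation exceeds $r^2$ with probability at most $2\exp(-cnr^{d+4})$.

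The map $s\mapsto\widehat f_s(x)$ is $Cr^{-d-1}$-Lipschitz, so a grid of $O(r^{-d-2})=O(n)$ values of $s$ suffices. Since $nr^{d+4}\ge cn^{2/(d+6)}$, the union bound over $i$ and the grid only changes $c$.

Assume (10). For (S), inequality (9) holds with $s=r$. For (T), put

$$M(x):=\frac{h^d}{K(0)}\widehat J^{(x)}_{n,h}(\varepsilon),\qquad D_x(\lambda):=\lambda\varepsilon^p+\frac1n\sum_j\big(1-\lambda\|X_j-x\|^p\big)_+ .$$

Apply (2) to $F=K((\cdot-x)/h)/K(0)$. We obtain

$$\inf_{\lambda\ge0}D_x(\lambda)\le M(x)\le D_x(s^{-p})+2pr^{d+5}\qquad\text{for }s\in[r/2,2r].\tag{11}$$

For the left inequality, evaluate the $j$-th supremum in (2) at $x$ and at $X_j$. For the right one, note that $F\le r^{d+5}$ outside $B(x,r^{d+6})$ by (5). Inside that ball, use $F\le1$ and the fact that $(1-\|\cdot\|^p/s^p)_+$ is $p/s$-Lipschitz.

By (5) and (10), uniformly for $\theta\in[1/2,2]$,

$$\frac{D_y((\theta r)^{-p})}{m_pr^d}=\frac dpJ\theta^{-p}+\theta^d\widehat f_{\theta r}(y)=J\Big(\frac dp\theta^{-p}+\theta^d\Big)+O(r^2).$$

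The last bracket has a unique, nondegenerate minimum at $\theta=1$. So the left side is minimized over $[1/2,2]$ at an interior point $\theta=1+O(r)$. Put $s=\theta r$. As $D_y$ is convex in $\lambda$, the value $s^{-p}$ is a global minimizer of $D_y$. By (11),

$$D_y(s^{-p})\le M(y)\le M(\widehat X)\le D_{\widehat X}(s^{-p})+2pr^{d+5}.$$

Since $D_x(s^{-p})=\varepsilon^ps^{-p}+m_ps^d\widehat f_s(x)$, this is (9).

Finally, (9) and (10) give $f(\widehat X)\ge J-Cr^2$. Assumption 4.1 then gives $\|\widehat X\|\le Ar$. □

We next use two standard bounds for $Z=\sup_g(\widehat{\mathbb P}_ng-\mathbb Pg)$, where $g$ ranges over a countable class with envelope $G$. The bracketing inequality (van der Vaart, 1998, Corollary 19.35) gives

$$\mathbb E|Z|\le\frac C{\sqrt n}\int_0^{\|G\|_{L^2(\mathbb P)}}\sqrt{1+\log N_{[\,]}(v)}\,dv,$$

where $N_{[\,]}$ is the $L^2(\mathbb P)$ bracketing number. If $|g-\mathbb Pg|\le U$ and $\operatorname{Var}g\le\Sigma$ for all $g$, then Bousquet (2002) gives

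$$\mathbb P^n(Z\ge\mathbb EZ+v)\le\exp\Big(-\frac{nv^2}{2(\Sigma+2U\,\mathbb EZ+Uv/3)}\Big).\tag{12}$$

**Lemma A.3.** *Fix $A,u>0$. Outside an event of probability at most*

$$\exp\Big(-(1-o(1))\frac{u^2}{2JR_k}\,nr^{d+2}t^2\Big),$$

*all the functions $\widehat f_s-f$ with $|s/r-1|\le Ar$ are Lipschitz on $B(0,Ar)$ with constant $\Gamma=(u+a|\mu_k|b/2+o(1))\,t$.*

*Proof.* Consider the functions

$$g(z)=s^{-d-1}\big\langle e,\nabla k((x-z)/s)\big\rangle,$$

where $x,s,e$ run over countable dense subsets of $B(0,Ar)$, the stated interval and the unit sphere. We set $\nabla k=0$ where it is undefined. An envelope is $G=Cr^{-d-1}\mathbf 1_{B(0,Cr)}$, whose $L^2(\mathbb P)$ norm has order $r^{-(d+2)/2}$. Since $f\le J$ and $k$ is radial, $\mathbb Pg^2\le JR_ks^{-d-2}$.

Change $(x/r,s/r,e)$ by at most $\omega^2$. Then $r^{d+1}g(z)$ changes by $O(\omega)$, unless $\|x-z\|/s$ is within $C\omega$ of $0$ or $1$. That exceptional set has probability $O(\omega r^d)$. Hence $O(\omega^{-C})$ brackets of size $C\sqrt\omega\,\|G\|_{L^2(\mathbb P)}$ cover the class. It follows that

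$$\mathbb EZ\le C(nr^{d+2})^{-1/2}=o(t).$$

In (12) take $\Sigma=(1+o(1))JR_kr^{-d-2}$ and $U=Cr^{-d-1}$, so that $Ut=o(\Sigma)$. We conclude that $Z\le ut$ outside an event of the stated probability.

The function $\widehat f_s-\mathbb E\widehat f_s$ is Lipschitz, and it is $C^1$ off finitely many spheres and points. For $s$ in the dense set, its gradient therefore has norm at most $Z$ almost everywhere in $B(0,Ar)$. So it is $Z$-Lipschitz there, and this extends to all $s$ by continuity. Finally, Taylor's formula gives, uniformly in $s$ and $x\in B(0,Ar)$,

$$\nabla\mathbb E\widehat f_s(x)-\nabla f(x)=\tfrac12\mu_kr^2\,\nabla(\operatorname{tr}\nabla^2f)(0)+o(r^2).$$

Since $r^2=(a+o(1))t$, the lemma follows. □

*Proof of Theorem 5.1.* Because $t/r\to0$, the failure probability in Lemma A.2 is negligible on the exponential scale $nr^{d+2}t^2$. Also $r^5=o(t^2)$. On the events of the two lemmas, every observation $y\in B(0,r)$ satisfies

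$$f(y)-f(\widehat X)\le\Gamma\|\widehat X-y\|+o(t^2),\tag{13}$$

and if such an observation exists, then $\|\widehat X\|\le Ar$.

1. Fix a small $\eta>0$ and take $u=\alpha_a-4\eta\alpha$. Then $\Gamma\le(1-3\eta)\alpha t$ for large $n$. Fix also $\eta'\in(0,1)$. By a finite covering argument, outside an event of probability $\exp(-cnt^d)$, every ball of radius $\eta't$ centered in $B(0,t)$ contains an observation.

   Suppose that all these events hold and that $\|\widehat X\|>t$. Put $y_0=(1-\eta)t\widehat X/\|\widehat X\|$, so that $\|\widehat X-y_0\|\ge\eta t$. Along the segment from $y_0$ to $\widehat X$, the derivative of $f$ is at most $-(1-2\eta)\alpha t$. An observation $y$ within $\eta't$ of $y_0$ therefore satisfies
   $$f(y)-f(\widehat X)\ge(1-2\eta)\alpha t\|\widehat X-y_0\|-C\eta't^2 .$$
   Comparison with (13) gives $\eta^2\alpha\le C\eta'+o(1)$, which is false if $\eta'$ is small enough. Taking $\eta$ small in terms of $\delta$ proves item 1.

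2. Fix $\eta\in(0,1)$ and take $u=\eta\alpha/8$. The failure probabilities in both lemmas are now negligible on the exponential scale $nt^d$. Suppose that their events hold, that $y$ is an observation in $B(0,(1-\eta)t)$, and that $\|\widehat X\|>t$.

   Since $\nabla^2f(0)=-\alpha I$, the left side of (13) is at least $\frac{\eta\alpha}2\|\widehat X\|^2$. The right side is at most $(\frac{\eta\alpha}4+o(1))\|\widehat X\|^2$, a contradiction. The ball $B(0,(1-\eta)t)$ is empty with probability $\exp(-(1+o(1))JV_d(1-\eta)^dnt^d)$. Now let $\eta\to0$. □

*Proof of Corollary 5.1.1.* The radius corresponds to $r\asymp n^{-1/(d+6)}$. Then $r^{d+6}/h\ge cn$, so (5) holds for both kernels when $n$ is large. Take $t=M_nn^{-1/\gamma}$, where $M_n\to\infty$ and $M_n\le\log n$. The hypotheses of Theorem 5.1 hold with $a=0$, so $\mathbb P^n(\|\widehat X\|>t)\to0$. Since $M_n$ may grow arbitrarily slowly, $\|\widehat X\|=O_P(n^{-1/\gamma})$.

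The observation nearest to $0$ has norm $O_P(n^{-1/d})$. Hence $J-f(X_{i^*})=O_P(n^{-2/d})$, and Assumption 4.1 gives $\|X_{i^*}\|=O_P(n^{-1/d})$. □

*Proof of Theorem 5.2.* Any estimator that returns a sample point fails when $B(0,t)$ is empty. As $t\to0$, this event has probability

$$\big(1-(1+o(1))JV_dt^d\big)^n.\tag{14}$$

For $d\ge6$, (14) gives all the required lower bounds on $\pi_n$. For $d\le5$, they follow from Proposition 3.1 together with Corollary 4.1.1 (items 1 and 2) and Theorem 4.2 (item 3). All these bounds hold for arbitrary monotone scores.

For the upper bounds in item 2, use (S) with the biweight kernel. Direct computation gives

$$\mu_k=\frac1{d+6},\qquad R_k=\frac{2(d+2)(d+4)}{(d+6)V_d},\qquad b=2(d+2)\beta .$$

If $d\le6$, take $r^2=\alpha t/\beta$. Then $\alpha_a=4\alpha/(d+6)$, and

$$\frac{\alpha_a^2}{2JR_k}\,r^{d+2}t^2=c_f\,t^{(d+6)/2}.$$

Apply item 1 of Theorem 5.1. Its second term is negligible for $d\le5$, and for $d=6$ both exponents have order $nt^6$. If $d\ge7$, take $r^2=t/\log(1/t)$ and apply item 2 of that theorem.

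These upper bounds hold along every sequence with $t_n\to0$ and $nt_n^\gamma\to\infty$. If they failed in the iterated limit, they would fail along some pairs $(n_j,t_j)$ with $n_j$ increasing, $t_j\to0$ and $n_jt_j^\gamma\ge j$. Setting $t_n=t_j$ for $n_j\le n<n_{j+1}$ would then contradict item 2. This proves item 3. □

## References

C. Abraham, G. Biau, and B. Cadre. On the asymptotic properties of a simple estimate of the mode. *ESAIM: Probability and Statistics*, 8:1–11, 2004.

E. Arias-Castro, W. Qiao, and L. Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electronic Journal of Statistics*, 16, 2022.

J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44(2):565–600, 2019.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500, 2002.

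F. Brock and A. Yu. Solynin. An approach to symmetrization via polarization. *Transactions of the American Mathematical Society*, 352:1759–1796, 2000.

F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11:733–751, 2011.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. *Advances in Neural Information Processing Systems*, 27, 2014.

W. F. Eddy. Optimum kernel estimators of the mode. *Annals of Statistics*, 8(4):870–882, 1980.

D. Fonseca, M. Junca, and M. Avella. Mode estimation via Optimal Transport metric. Manuscript.

A. Mokkadem and M. Pelletier. Moderate deviations for the kernel mode estimator and some applications. *Journal of Statistical Planning and Inference*, 135, 2005.

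V. A. Nguyen, S. Shafieezadeh-Abadeh, M.-C. Yue, D. Kuhn, and W. Wiesemann. Optimistic distributionally robust optimization for nonparametric likelihood approximation. arXiv:1910.10583, 2019.

S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 23:289–297, 1982.

E. Parzen. On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33(3):1065–1076, 1962.

G. L. Sievers. Estimates of location: a large deviation comparison. *Annals of Statistics*, 6:610–618, 1978.

A. B. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, 26:31–37, 1990.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

R. Yamasaki and T. Tanaka. Optimal kernel for kernel-based modal statistical methods. arXiv preprint, 2023.
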